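\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\quad$\Box$\medskip}


\begin{document}

\title{Global topological optimization in the plane\\ in quasi-polynomial time:\\
the Dirichlet problem with a fixed observation set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral cost over a fixed observation set $E$ is minimized among all domains $E\subset\Omega\subset D$, the state being the solution of the Poisson equation in $\Omega$ with homogeneous Dirichlet conditions. Let $E\subset\subset D$ be fixed bounded semialgebraic Lipschitz domains in the plane. For normalized $L^2$ loads and integrands Lipschitz in the state, we give a deterministic algorithm that finds a domain whose cost is within $\epsilon$ of the global infimum, in time $\exp(O(\log^4(1/\epsilon)))$. The topology is free, the load may change sign and the integrand need not be convex. Under the Exponential Time Hypothesis, the exponent $4$ cannot be replaced by $1+c$, for some $c>0$. In dimension three the problem is NP-hard. These two lower bounds use non convex integrands.

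\textbf{Keywords: topological optimization; global optimum; fixed domain methods; planar separators; computational complexity}
\end{abstract}

\section{Introduction}

In topological optimization both the boundary of a body and the number of its holes are unknown. The subject has a well developed theory, \cite{BB}, \cite{HP}, and efficient descent methods, \cite{AJT}, \cite{BS}. The problems are non convex, so the computed design depends on the initial one and, as a rule, its distance to the best possible cost is not known.

This article is devoted to the global solution of the problem $(\mathcal{P})$ considered by Murea and Tiba \cite{MT}:
\begin{eqnarray}
&&\inf_{E\subset\Omega\subset D} J(y_\Omega),\qquad J(y)=\int_E j(x,y(x))\,dx,\label{1.1}\\
&&-\Delta y_\Omega=f\hbox{ in }\Omega,\qquad y_\Omega\in H^1_0(\Omega).\label{1.2}
\end{eqnarray}
Here $\Omega$ is an arbitrary domain. The bounded Lipschitz domains $E\subset\subset D\subset\mathbb{R}^d$, $d\in\{2,3\}$, are fixed, and are defined by finitely many polynomial inequalities with rational coefficients. An example is the disk inside a square used in \cite{MT}. The data are the accuracy $\epsilon\in(0,1/2)$, the load $f$ and the Carath\'eodory function $j$, normalized by
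\begin{equation}\label{1.3}
\|f\|^2_{L^2(D)}\leq |D|,\qquad |j(x,0)|\leq 1,\qquad |j(x,t)-j(x,t')|\leq|t-t'|.
\end{equation}

We prove that for $d=2$ a domain with $J(y_\Omega)\leq\inf(\mathcal{P})+\epsilon$ can be computed in time $\exp(O(\log^4(1/\epsilon)))$ (Theorem \ref{th:main}). For comparison, exhaustive search on a grid takes time exponential in a power of $1/\epsilon$. In the class (\ref{1.3}), quasi-polynomial time is also necessary if the Exponential Time Hypothesis holds, and the problem is NP-hard for $d=3$ (Theorem \ref{th:hard}). Both lower bounds use integrands that are not convex in the state.

In \cite{MT}, the problem is written as a control problem in $D$ with a penalized cost, and a descent algorithm is obtained. Later work along this line treats other boundary conditions \cite{MT2} and necessary optimality conditions \cite{T}, \cite{Betz}. The classical global results are qualitative: relaxation \cite{BDM}, existence under a bound on the number of holes \cite{Sv}, and convexity of the set of relaxed states when $f\geq0$, due to Chipot and Dal Maso \cite{CDM}. Discretized design problems have been solved globally by integer programming \cite{SS}, without a subexponential bound on the time. We know of no earlier subexponential algorithm for $(\mathcal{P})$ with general $f$ and $j$.

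Our argument has three steps. We first replace $(\mathcal{P})$, with an error that is a power of the mesh size, by a control problem on a fixed grid. As in \cite{MT}, the control is the reaction of the holes. We then show that the state on $E$ is almost unchanged if one discards all but a part of the design that has logarithmic depth squared, measured by the number of Whitney squares needed to reach it. Finally, planarity gives separating curves along which the state has a short description, and dynamic programming runs through all these descriptions.

Several ideas come from other fields. The second step is related to the concentration of planar harmonic measure \cite{JW} and to the analysis of the walk on spheres \cite{BiBr}. The separators are those of \cite{RS}, \cite{Epp}, and the recursion follows \cite{BT}. Guessing the separators of an unknown solution is a technique of geometric optimization, \cite{AW}, \cite{MP}; see also \cite{KB} for quasi-polynomial algorithms in hyperbolic geometry. The compression of harmonic functions is the one behind the fast multipole method \cite{GR}.

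Section 2 collects the tools. The grid problem is compared with $(\mathcal{P})$ in Section 3 and is solved, in dimension two, in Section 4. Section 5 contains the examples that give the lower bounds.

\section{Preliminaries}

The positive constants $C,c,\alpha$ depend only on $D,E$ and may change from line to line. Functions in $H^1_0$ are extended by zero, and $t^\pm=\max(\pm t,0)$. The data are read through an oracle which, for a rational cube $Q$ and a rational $t$, returns $\int_{Q\cap D}f$ and $\int_{Q\cap E}j(x,t)dx$ with prescribed accuracy. Time is the number of bit operations and oracle calls.

We have $|J(y)-J(y')|\leq\|y-y'\|_{L^1(E)}$ and $\|y_\Omega\|_{H^1}\leq C\|f\|_{H^{-1}(D)}$. Replacing $f$ by its rounded averages on cubes of side $c\epsilon$ therefore changes all the costs by at most $\epsilon/4$. The new load is bounded by $B=C\epsilon^{-d/2}$. After passing to $f/B$, $j(x,Bt)/B$ and $\epsilon/(2B)$, we may and do assume that $|f|\leq1$ on $\mathbb{R}^d$.

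Let $h=1/n$. The points of $h\mathbb{Z}^d$ are called nodes. A function on the nodes is identified with a step function, constant on the cube $Q_v$ of side $h$ centered at each node $v$. We put
$$
\Delta_hu(x)=h^{-2}\sum_{i=1}^d\big(u(x+he_i)-2u(x)+u(x-he_i)\big),
$$
and $B(v,k)$ is the set of nodes $v'$ with $|v'-v|_\infty\leq kh$. Two standard facts will be used. The first is the Harnack inequality: the values of a nonnegative discrete harmonic function in a ball are comparable on the concentric ball of half the radius, \cite{Law}, Thm. 1.7.2. The second is that, for any function on a planar lattice square with $k\times k$ nodes,
\begin{equation}\label{2.1}
(\max u-\min u)^2\leq C\log(2k)\sum_{\text{edges }vv'}(u(v)-u(v'))^2.
\end{equation}
This is the logarithmic bound on the effective resistance of the square grid, \cite{Ch}.

\begin{proposition}\label{p:net}
Let $d=2$ and $1\leq k\leq Cn$. One can list in time $\exp(O(\log^2n))$ rational-valued functions on $B(v,2k)$ with the following property. Every function on $B(v,4k)$ that is bounded by $C$ and discrete harmonic at the interior nodes is within $h^{10}/2$ of one of them on $B(v,2k)$.
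\end{proposition}

\begin{proof}
Index the square by $0\leq i,i'\leq N=8k$. In the interior, the function is a sum of four terms, one for each side, of the form
$$
\sum_{l=1}^{N-1}c_l\sin\frac{\pi li}{N}\,\frac{\sinh(a_li')}{\sinh(a_lN)},\qquad
\sinh\frac{a_l}{2}=\sin\frac{\pi l}{2N},\qquad |c_l|\leq 2C.
$$
We have $a_l\geq l/N$, and $i'\leq3N/4$ on $B(v,2k)$. Hence the $l$-th term is at most $2Ce^{-l/4}$ there. It suffices to keep $O(\log n)$ coefficients, each with $O(\log n)$ bits.
\end{proof}

For a set $U$ of vertices of a graph, $\partial U$ denotes the vertices outside $U$ that have a neighbor in $U$. The next statement is essentially in \cite{RS}, \cite{Epp}.

\begin{proposition}\label{p:bags}
Let $G$ be a connected planar graph with at least three vertices and with a rooted spanning tree. There is a nonempty family of vertex sets, called bags, each a union of three tree paths ending at the root, such that: for every bag $S$ and every component $U$ of $G\setminus S$, some bag contains $\partial U$ and meets $U$.
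\end{proposition}

\begin{proof}
Add edges to obtain a triangulation. Its faces, joined across the edges not in the spanning tree, form a tree $\mathcal{T}$. The bag of a face is the union of the root paths of its three corners.

A vertex $v$ belongs to the bags of the faces that touch the subtree of its descendants, $v$ included. In walking around this subtree we cross at most one edge of the spanning tree, so these faces form a subtree of $\mathcal{T}$. Adjacent vertices lie in a common bag. Thus the faces whose bags meet the connected set $U$ also form a subtree of $\mathcal{T}$. Take its face nearest to the face of $S$. Every vertex of $\partial U$ lies in $S$ and in some bag meeting $U$, hence in the bag of the chosen face.
\end{proof}

We also need a quantitative form of the construction of Cioranescu and Murat \cite{CM}. Let $0\leq\mu\leq A$, with $A\geq1$ and $\mu=0$ in $E$, and let $y_\mu\in H^1_0(D)$ solve $-\Delta y_\mu+\mu y_\mu=f$. For small $\ell$, consider the cubes $Q$ of a grid of side $\ell$ that lie in $D\setminus\overline E$, at distance at least $\sqrt\ell$ from $\partial D\cup\partial E$. Choose $c_Q>0$ with $|c_Q-\int_Q\mu|\leq\ell^{d+1}$. Let $\Omega$ be $D$ minus the disjoint closed balls, concentric with these cubes, of radii
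\begin{equation}\label{2.2}
\frac{\ell}{2}\,e^{-2\pi/c_Q}\quad(d=2),\qquad
\left(\frac2\ell+\frac{4\pi}{c_Q}\right)^{-1}\quad(d=3).
\end{equation}
We call $\Omega$ a \emph{perforated domain}. It is specified by $\ell$ and the numbers $c_Q$.

\begin{proposition}\label{p:holes}
We have $\|y_\Omega-y_\mu\|_{L^1(D)}\leq CA^{3/2}\ell^{1/2}$.
\end{proposition}

\begin{proof}
Let $w$ be $0$ in the holes, $1$ outside the balls inscribed in the cubes, and harmonic in between. Let $m$ be the measure which spreads the mass $c_Q$ uniformly on the sphere inscribed in each $Q$. By (\ref{2.2}), $\int\nabla w\cdot\nabla\psi=\int\psi\,dm$ for $\psi\in H^1_0(\Omega)$, and $\int|\nabla w|^2=\sum c_Q\leq CA$. Hence $\|1-w\|_{L^2}\leq C\ell A^{1/2}$.

For $|\varphi|\leq1$, let $z\in H^1_0(D)$ solve $-\Delta z+\mu z=\varphi$. Both $z$ and $y=y_\Omega$ are bounded by $C$ in $H^1\cap L^\infty$. Moreover $|\Delta z|\leq CA$, so $|\nabla z|\leq CA\ell^{-1/2}$ on the selected cubes. Testing (\ref{1.2}) with $wz$ and integrating by parts, we get
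$$
\int\varphi(y-y_\mu)=\int(w-1)(fz-2\nabla y\cdot\nabla z-y\Delta z)+\int\mu yz-\int yz\,dm.
$$
The first integral on the right is at most $CA^{3/2}\ell^{1/2}$. The selected cubes cover $D\setminus E$ up to a set of measure $C\sqrt\ell$. The Poincar\'e and trace inequalities in each cube then bound the last two terms together by $CA(\ell\|\nabla(yz)\|_{L^1}+\sqrt\ell\,\|yz\|_{L^\infty})\leq CA\sqrt\ell$.
\end{proof}

\section{The control problem and its approximation properties}

Let $r$ be small, with $1/r$ an integer, and put $h=r^4$. Let $D_h$ be the set of nodes $v\in D$ with $\dist(v,\partial D)>2r$, and $E_h$ the set of nodes with $\dist(v,E)\leq2r$. Let $f_h(v)\in[-1,1]$ be a rational number within $h$ of the average of $f$ on $Q_v$. The space $V_h$ of grid functions vanishing outside $D_h$ has the norm $\|u\|_h^2=-\int u\Delta_hu$. We call $\nu=f_h+\Delta_hy$ the \emph{reaction} of $y$. A function $y\in V_h$ is a \emph{grid state} if
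\begin{equation}\label{3.1}
\nu=0\hbox{ on }E_h,\qquad y\nu\geq0\hbox{ at every node}.
\end{equation}

The next three propositions hold as well in the continuous case. We refer to it as $h=0$ (with $r$ still positive), and we put $\Delta_0=\Delta$, $f_0=f$, $V_0=H^1_0(D)$, $D_0=D$, $E_0=E$. A \emph{state} is a grid state if $h>0$, and a function $y_\Omega$ with $\Omega$ smooth if $h=0$.

We first show that the sign condition in (\ref{3.1}) may be penalized.

\begin{proposition}\label{p:pen}
Let $u\in V_h$ satisfy $-\Delta_hu+\nu=g$ in $D_h$, where $\nu$ is bounded and vanishes on $E_h$. For $s>0$, put $\mu=|\nu|/(|u|+s)$ and let $y\in V_h$ solve $-\Delta_hy+\mu y=f_h$ in $D_h$. Then
$$
\|y-u\|_h\leq\|f_h-g\|_{V_h^*}+\left(\int_{D}(u\nu)^-+s\int_D|\nu|\right)^{1/2}.
$$
If $h>0$, $y$ is a grid state.
\end{proposition}

\begin{proof}
By linearity and $\mu\geq0$, we may suppose $g=f_h$. Then $(-\Delta_h+\mu)(y-u)=\nu-\mu u$. Testing with $y-u$ and using Young's inequality gives
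$$
\|y-u\|_h^2\leq\frac14\int_{D\cap\{\mu>0\}}\frac{(\nu-\mu u)^2}{\mu}.
$$
The integrand is at most $s|\nu|$ where $u\nu\geq0$, and at most $4|\nu|(|u|+s)$ elsewhere. The reaction of $y$ on $D_h$ is $\mu y$, which gives the last assertion.
\end{proof}

Let $T_\delta$ be the truncation to $[-\delta,\delta]$. For a state $y$, set
$$
\nu_1=\Delta_hy^++f_h1_{\{y>0\}},\qquad \nu_2=\Delta_hy^--f_h1_{\{y<0\}}.
$$

\begin{proposition}\label{p:phase}
Every state satisfies $\nu_1,\nu_2\geq0$ in $\mathbb{R}^d$, $|y|\leq C$, $\|y\|_h\leq C$, $\|T_\delta y\|_h^2\leq C\delta$, and
\begin{equation}\label{3.2}
\min\big(y^+(x),y^-(x')\big)\leq C(|x-x'|+h)^\alpha.
\end{equation}
\end{proposition}

\begin{proof}
For $h>0$, we have $\nu_1\geq\nu\geq0$ where $y>0$, and $\Delta_hy^+\geq0$ elsewhere. The case of $\nu_2$ is symmetric. For $h=0$, test (\ref{1.2}) with $\varphi\min(y^\pm/t,1)$, $\varphi\geq0$, and let $t\rightarrow0$. Thus $-\Delta_hy^\pm\leq1$, and $|y|\leq C$ by the maximum principle. Moreover
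$$
\|T_\delta y\|_h^2\leq-\int T_\delta y\,\Delta_hy\leq\int f_hT_\delta y\leq C\delta,
$$
which also bounds $\|y\|_h$.

The estimate (\ref{3.2}) is an elementary version of the two-phase principle of \cite{ACF}. Fix $x$, a node if $h>0$, and let $M^\pm(R)=4R^2+\sup_{|x'-x|\leq R}y^\pm(x')$. Let $Ch\leq R\leq1$. In the ball of radius $R/2$, one of the sets $\{y\leq0\}$, $\{y\geq0\}$ has harmonic measure at least $1/2$ seen from $x$. Suppose it is the first. By the Harnack inequality, its harmonic measure is at least some $c\leq1/2$ on the ball of radius $R/4$. On this ball $y^+\leq(1-c)\sup_{|x'-x|\leq R}y^++R^2$, whence $M^+(R/4)\leq(1-c)M^+(R)$. In either case the product $M^+M^-$ decreases by the factor $1-c$ when $R$ is divided by $4$. Iteration gives (\ref{3.2}).
\end{proof}

Fix an even, nonnegative, piecewise polynomial $\mathcal{C}^4$ kernel of integral one, supported in the unit ball. Let $\rho$ be its rescaling to the ball of radius $r$. Mollification almost preserves the sign condition:

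\begin{proposition}\label{p:moll}
If $y$ is a state, $u=y*\rho$ and $\nu_r=f_h*\rho+\Delta_hu$, then $\int(u\nu_r)^-\leq Cr^\alpha$.
\end{proposition}

\begin{proof}
Since $\nu_r=(\nu_1-\nu_2+f_h1_{\{y=0\}})*\rho$, we have
$$
(u\nu_r)^-\leq(y^+*\rho)(\nu_2*\rho)+(y^-*\rho)(\nu_1*\rho)+(|y|*\rho)(1_{\{y=0\}}*\rho).
$$
We integrate and insert the definitions of $\nu_1,\nu_2$. With $\rho_2=\rho*\rho$, this gives
\begin{eqnarray}
\int(u\nu_r)^-&\leq&2\iint|\Delta_h\rho_2(x-x')|\,y^+(x)y^-(x')\,dx\,dx'\label{3.3}\\
&&+\,3\iint\rho_2(x-x')|y(x)-y(x')|\,dx\,dx'.\nonumber
\end{eqnarray}
Only pairs with $|x-x'|\leq3r$ occur. For them, (\ref{3.2}) implies, with $\delta=Cr^\alpha$,
$$
y^+(x)y^-(x')\leq|y(x)-y(x')|\,|T_\delta y(x)-T_\delta y(x')|.
$$
We also have $|\Delta_h\rho_2|\leq Cr^{-d-2}$ and
\begin{equation}\label{3.4}
\|\varphi(\cdot+z)-\varphi\|_{L^2}\leq Cr\|\varphi\|_h,\qquad\varphi\in V_h,\ |z|\leq3r.
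\end{equation}
By the Cauchy--Schwarz inequality, the right-hand side of (\ref{3.3}) is at most $C\|y\|_h\|T_\delta y\|_h+Cr\leq C\delta^{1/2}+Cr$.
\end{proof}

From now on $h=r^4$.

\begin{proposition}\label{p:equiv}
(i) For every domain $E\subset\Omega\subset D$ there is a grid state $y$ with $\|y-y_\Omega\|_{L^1}\leq Cr^\alpha$.

(ii) Given a rational grid state $y$, one can compute in polynomial time a perforated domain $\Omega$, with at most $r^{-C}$ holes, such that $\|y-y_\Omega\|_{L^1}\leq Cr^\alpha$.
\end{proposition}

\begin{proof}
In both cases of Proposition \ref{p:moll}, $\|u-y\|_{L^2}\leq Cr$ and
\begin{equation}\label{3.5}
|\nabla u|\leq Cr^{-1},\quad|\nu_r|\leq Cr^{-2},\quad|\nabla\nu_r|\leq Cr^{-3},\quad|\Delta u-\Delta_hu|\leq Ch^2r^{-4}.
\end{equation}

(i) As $D,E$ are Lipschitz, there is a smooth compactly supported field $F$ transversal to both boundaries, pointing out of $E$ and into $D$. For a suitable constant $C$, the diffeomorphism $\Phi=\mathrm{Id}+CrF$ maps $\Omega$ onto a domain that contains the $5r$-neighborhood of $E$ and lies in $D$, at distance $5r$ from $\partial D$. This change of variables perturbs the coefficients of (\ref{1.2}) by $O(r)$ in $L^\infty$. It perturbs the load by $O(r)$ in $H^{-1}$, because $\|\varphi\circ\Phi^{\pm1}-\varphi\|_{L^2}\leq Cr\|\nabla\varphi\|_{L^2}$. Thus $\|y_{\Phi(\Omega)}-y_\Omega\|_{L^2}\leq Cr$. After an exhaustion from inside, we may assume that $\Omega$ is smooth and has both margins, with $4r$ in place of $5r$.

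Apply Proposition \ref{p:moll} to $y_\Omega$, and restrict $u$ and $\nu_r$ to the nodes. Then $u\in V_h$ and $\nu_r=0$ on $E_h$. By (\ref{3.5}), the restriction changes $\int(u\nu_r)^-$ by at most $Chr^{-3}=Cr$. The function $g=-\Delta_hu+\nu_r$ differs from the cell averages of $f*\rho$ by $O(r)$, so $\|g-f_h\|_{V_h^*}\leq Cr$ by (\ref{3.4}). Proposition \ref{p:pen}, with $s=r^3$, gives the grid state.

(ii) Apply Proposition \ref{p:moll} to $y$. Then $u\in H^1_0(D)$ and $\nu_r=0$ in $E$. The function $g=-\Delta u+\nu_r=f_h*\rho+(\Delta_h-\Delta)u$ satisfies $\|g-f\|_{H^{-1}(D)}\leq Cr$. The continuous case of Proposition \ref{p:pen}, with $s=r^3$, gives an explicit $\mu\leq Cr^{-5}$ such that $\|y_\mu-u\|_{H^1}\leq Cr^\alpha$. We conclude by Proposition \ref{p:holes} with $\ell=r^{17}$. The numbers $c_Q$ are obtained by quadrature, since $\mu$ has Lipschitz constant at most $r^{-C}$.
\end{proof}

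A first consequence is an algorithmic form of the convexity result of \cite{CDM}.

\begin{corollary}\label{c:convex}
Let $d\in\{2,3\}$. If $f\geq0$ and $j(x,\cdot)$ is convex, a perforated domain with $J(y_\Omega)\leq\inf(\mathcal{P})+\epsilon$ can be computed in time $\epsilon^{-C}$.
\end{corollary}

\begin{proof}
Choose $f_h\geq0$. Then $y^-$ is subharmonic for every grid state, so $y\geq0$, and $\nu\geq0$ also where $y=0$. The grid states therefore form the polyhedron $\{y\in V_h;\ y\geq0,\ \nu\geq0,\ \nu|_{E_h}=0\}$. Replace each function $t\mapsto\int_{Q_v\cap E}j(x,t)dx$ by the lower convex envelope of its values on $h\mathbb{Z}\cap[-C,C]$, computed within $h^{d+1}$. This changes $J$ by $O(h)$ and gives a linear program. We solve it and apply Proposition \ref{p:equiv}.
\end{proof}

\section{Solution of the discrete problem}

In this section $d=2$, $n=1/h$ and $\tau=h^{10}$. We denote by $G$ the grid graph on the nodes of a fixed square that contains $\overline D$ in its interior.

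\subsection{Simplification of a grid state}

Let $K_0$ be a set of nodes, disjoint from $E_h$ and containing all the nodes outside $D_h$. We divide the nodes outside $E_h\cup K_0$ into the set $\Lambda$ of those adjacent to $E_h$ and the remaining set $X$. The first step moves all the absorption that is not produced by holes onto $\Lambda$.

\begin{proposition}\label{p:sweep}
For every grid state $y_0$ there are such a set $K_0$ and a grid state $y$ with $|y-y_0|\leq Ch^\alpha$ on $E_h$, $y=0$ on $K_0$ and $\nu=0$ on $E_h\cup X$.
\end{proposition}

\begin{proof}
By (\ref{3.2}), there is $\delta\leq Ch^\alpha$ such that adjacent nodes with $|y_0|>\delta$ have the same sign. Take $K_0=\{v\notin E_h;\ |y_0(v)|\leq\delta\}$. On $\Lambda\cup X$, let $\mu\geq0$ be the reaction of $y_0$ divided by $y_0$, and let $\mu=0$ on $E_h$. Let $y_1$ vanish on $K_0$ and solve $-\Delta_hy_1+\mu y_1=f_h$ elsewhere. The maximum principle gives $|y_1-y_0|\leq\delta$. So $y_1$ has the sign of $y_0$ on $\Lambda\cup X$, and this sign is constant on each component of $\Lambda\cup X$.

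Now let $y=y_1$ outside $X$ and $-\Delta_hy=f_h$ in $X$. Since $-\Delta_h(y-y_1)=\mu y_1$ in $X$, we have $(y-y_1)y_1\geq0$ on each component of $X$. At a node of $\Lambda$ where $y_1>0$, the neighboring values can only have increased, so the reaction remains nonnegative. The negative case is symmetric. The nodes of $E_h$ have no neighbors in $X$, so their reaction remains zero.
\end{proof}

The second step removes the part of $X$ that is screened from $E$. For $v\in X$, let $b(v)\geq1$ be the least $k$ with $B(v,k)\not\subset X$. Give to each edge $vv'$ of $X$ the length $1/\max(b(v),b(v'))$. The \emph{depth} $\theta(v)\in[0,\infty]$ is the distance in $X$, for these lengths, from $v$ to the nodes of $X$ adjacent to $\Lambda$. For $L>0$, put
$$
X'=\{v\in X;\ \theta(v)\leq L\},\qquad K=K_0\cup(X\setminus X').
$$

\begin{proposition}\label{p:screen}
There is $L=O(\log^2n)$ with the following property. Suppose that $|y|\leq C$, $y=0$ on $K_0$ and $\nu=0$ on $E_h\cup X$. Then there is $y^*$, with $|y^*|\leq 2C$ and reaction $\nu^*$, such that
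$$
y^*=y\hbox{ on }E_h\cup\Lambda,\quad y^*=0\hbox{ on }K,\quad\nu^*=0\hbox{ on }E_h\cup X',\quad|\nu^*-\nu|\leq\tau\hbox{ on }\Lambda.
$$
\end{proposition}

\begin{proof}
Write $\mathcal{E}(u)=\sum_{vv'}(u(v)-u(v'))^2$, the sum being over all edges. For $u$ vanishing outside $X$, we claim the Hardy inequality
\begin{equation}\label{4.1}
\sum_{v\in X}\frac{u(v)^2}{b(v)^2}\leq C\log^2n\;\mathcal{E}(u).
\end{equation}
Indeed, tile the lattice by squares with $2^i\times2^i$ nodes. If a tile contains nodes with $2^i\leq b<2^{i+1}$, then $u$ has a zero in the concentric square five times larger. By (\ref{2.1}), these nodes contribute at most $C\log n$ times the energy in the larger square. We sum over the tiles and over the $O(\log n)$ values of $i$.

Let $w$ be equal to $y$ on $X\setminus X'$, zero outside $X$ and discrete harmonic in $X'$. Put $y^*=y-w$. All the assertions except the last one are clear. For the last one we use the method of Agmon \cite{Ag}. Let $\gamma\leq1$, and let $\varphi=e^{\gamma(L-\theta)}-1$ on $X'$, $\varphi=0$ elsewhere. Testing the equation for $w$ with $\varphi^2w$ gives
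$$
\mathcal{E}(\varphi w)=\sum_{vv'}w(v)w(v')(\varphi(v)-\varphi(v'))^2.
$$
Only edges of $X$ contribute. Along such an edge, $\log(1+\varphi)$ changes by at most $\gamma$ times its length. Hence, by (\ref{4.1}),
$$
\mathcal{E}(\varphi w)\leq C\gamma^2\sum_X\frac{(1+\varphi)^2w^2}{b^2}\leq C\gamma^2\log^2n\;\mathcal{E}(\varphi w)+Cn^2.
$$
With $\gamma=c/\log n$, we get $\mathcal{E}(\varphi w)\leq Cn^2$. A node $v\in X$ adjacent to $\Lambda$ has depth zero and a neighbor where $\varphi w=0$. Thus $|w(v)|\leq Cn/(e^{\gamma L}-1)$. This is less than $h^2\tau/4$ if $L$ is a large multiple of $\log^2n$.
\end{proof}

\subsection{Short paths}

Let $y^*$ and $K$ be as in Proposition \ref{p:screen}. A horizontal or vertical lattice segment in $G$ is called \emph{simple} in each of the following cases:
\begin{itemize}
\item[(a)] it has at most two nodes;
\item[(b)] it is contained in $K$;
\item[(c)] it is contained in some $B(v,k)$, $k\geq1$, with $B(v,4k)\subset E_h\cup X'$.
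\end{itemize}
Every subsegment of a simple segment is simple. As root we take a node nearest to a fixed point of $E$.

\begin{proposition}\label{p:tree}
The graph $G$ has a spanning tree in which every path to the root consists of $O(\log^2n)$ simple segments.
\end{proposition}

\begin{proof}
We first join every node $v$ to the root by at most $m=C\log^2n$ simple segments.

Let $v\in E_h$. Go straight to a nearest point of $\overline E$, and continue inside $E$. Since $E$ is a Lipschitz domain, this can be done along a curve of length at most $C$ whose point at arc length $t$ is the center of a disk of radius $ct$ contained in $\{\dist(\cdot,E)\leq2r\}$. The part $t\leq Ch$ takes $O(1)$ edges. Afterwards, two segments of type (c) lead from a node nearest to the point $t$ to a node nearest to the point $(1+c')t$, with $c'>0$ fixed. Thus $O(\log n)$ segments suffice. The nodes of $\Lambda$ need one more edge.

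Let $v\in X'$ and $t=L-\theta(v)$. If $k\leq b(v)/2$, then $\theta\leq\theta(v)+4k/b(v)$ on $B(v,k)$. Consequently $B(v,4k)\subset X'$ whenever $16k\leq b(v)\min(1,t)$. Take
$$
k=\max\big(1,\lfloor b(v)\min(1,t)/16\rfloor\big)
$$
and follow a shortest path towards $\Lambda$ for $k$ edges, or until it ends. The node reached is joined to $v$ by one edge or by two segments of type (c). Unless the path has ended, $t$ has increased by at least
$$
\frac{k}{2b(v)}\geq\max\left(\frac{c}{n},\frac{\min(1,t)}{64}\right).
$$
After $O(\log n+L)$ such moves we are next to $\Lambda$.

Let $v\in K$. Move horizontally to the column of the root and then vertically towards the root, stopping at the first node outside $K$. This takes at most two segments of type (b) and one edge, and leads to one of the previous cases.

We now grow the tree from the root in rounds, which use the four lattice directions cyclically. In a round with direction $e$, we add every new node $v$ that can be reached from an old node by a simple segment in the direction $e$. Its parent is $v-he$, which is old or is added in the same round. The tree path from $v$ to the first old node is a simple segment. After $4m$ rounds the tree spans $G$.
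\end{proof}

\subsection{Dynamic programming algorithm}

A \emph{label} at a node $v$ is either the symbol ``hole'', with value $0$, or a vector $\xi=(\xi_0,\dots,\xi_4)\in[-C,C]^5$, with value $\xi_0$. The entries $\xi_1,\dots,\xi_4$ stand for the values at the four neighbors. We put
$$
\nu(\xi)=f_h(v)+h^{-2}(\xi_1+\xi_2+\xi_3+\xi_4-4\xi_0).
$$
Two labels are $t$-close if both are holes, or both are vectors and their entries differ by at most $t$. A \emph{pattern} $\pi$ is a labeling of a set $S(\pi)\subset G$. It is \emph{valid} if, on $S(\pi)$:
\begin{itemize}
\item all nodes outside $D_h$ are holes, and no node of $E_h$ is a hole;
\item $|\nu(\xi)|\leq h^6$ on $E_h$, and $\xi_0\nu(\xi)\geq-h^6$ for the other vector labels;
\item if $v,v'$ are adjacent and $v$ has a vector label, its entry for $v'$ is within $2\tau$ of the value at $v'$.
\end{itemize}
A grid state $y_0$ determines, by Propositions \ref{p:sweep} and \ref{p:screen}, a \emph{reference labeling} of $G$. The nodes of $K$ are holes, and every other node carries the five values of $y^*$. For small $h$, each pattern that is $\tau$-close to it is valid. Propositions \ref{p:tree} and \ref{p:bags} also associate with $y_0$ a family of bags.

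\begin{proposition}\label{p:list}
One can compute in time $\exp(O(\log^4n))$ a list $\mathcal{L}$ of valid patterns, independent of $y_0$, with the following property. For every grid state $y_0$ and each of its bags $S$, some pattern $\pi_S\in\mathcal{L}$ has domain $S$ and is $\tau$-close to the reference labeling.
\end{proposition}

\begin{proof}
There are $n^{O(1)}$ segments and lattice squares in $G$. On a segment of type (a), $n^{O(1)}$ labelings approximate all the possible ones within $\tau$. On a segment of type (b) there is one labeling.

For type (c), compute once the solution $p$ of $-\Delta_hp=f_h$ in $G$ that vanishes outside $G$. The function $y^*-p$ is bounded by $C$ and discrete harmonic in $B(v,4k)$. The labels on the segment involve only its values in $B(v,2k)$. Proposition \ref{p:net} gives $\exp(O(\log^2n))$ candidates.

A bag is a union of $O(\log^2n)$ simple segments. We form all the sequences of at most this many labeled segments, use the first label where segments overlap, and retain the valid patterns.
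\end{proof}

Let $j_v(t)$ be $\int_{Q_v\cap E}j(x,t)dx$, computed within $\tau$. Let $\pi(v)$ denote the value of the label of $\pi$ at $v$. The algorithm is as follows.

\medskip

\textbf{Step 1} Choose $r$ as a sufficiently large fixed power of $\epsilon$, rounded so that $1/r$ is an integer. Compute $f_h$ and $\mathcal{L}$, and add the empty pattern to $\mathcal{L}$.

\textbf{Step 2} For $\pi\in\mathcal{L}$ and each component $U$ of $G\setminus S(\pi)$, in the order of increasing size of $U$, compute
\begin{equation}\label{4.2}
F(\pi,U)=\min_{\pi'}\Big\{\sum_{v\in U\cap S(\pi')}j_v(\pi'(v))+\sum_{U'}F(\pi',U')\Big\}.
\end{equation}
The minimum is over the $\pi'\in\mathcal{L}$ such that $S(\pi')$ contains $\partial U$ and meets $U$, and $\pi'$ is $2\tau$-close to $\pi$ on $\partial U$. It is $+\infty$ if there are none. The sets $U'$ are the components of $U\setminus S(\pi')$; they are also components of $G\setminus S(\pi')$.

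\textbf{Step 3} Follow the minimizers in (\ref{4.2}), starting from $F(\emptyset,G)$. Every node $v$ occurs exactly once in the first sum. Let $u(v)$ be the value it has there.

\textbf{Step 4} Correct $u$ to a grid state by Proposition \ref{p:pen}. Return the domain $\Omega$ given by Proposition \ref{p:equiv} (ii), and the number $F(\emptyset,G)$.

\begin{theorem}\label{th:main}
Let $d=2$ and let $D,E$ be fixed as in Section 1. For all $f,j$ satisfying (\ref{1.3}) and all $\epsilon\in(0,1/2)$, the algorithm computes in time $\exp(O(\log^4(1/\epsilon)))$ a number within $\epsilon$ of $\inf(\mathcal{P})$ and a domain $\Omega$ such that
$$
J(y_\Omega)\leq\inf(\mathcal{P})+\epsilon.
$$
The domain is $D$ minus at most $\epsilon^{-C}$ disjoint closed disks, contained in $D\setminus\overline E$ and specified as in (\ref{2.2}).
\end{theorem}

\begin{proof}
Once $\mathcal{L}$ is computed, the time is polynomial in $n$ and $|\mathcal{L}|$. Since $\log n=O(\log(1/\epsilon))$, the time bound follows.

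We bound $F(\emptyset,G)$ from above. By Proposition \ref{p:equiv} (i), some grid state $y_0$ has $J(y_0)\leq\inf(\mathcal{P})+Cr^\alpha$. Let $S$ be one of its bags and $U$ a component of $G\setminus S$. Proposition \ref{p:bags} gives a bag $S'$ for which $\pi_{S'}$ is allowed in the minimum defining $F(\pi_S,U)$. Induction on the size of $U$ yields
$$
F(\pi_S,U)\leq\sum_{v\in U}\Big(\int_{Q_v\cap E}j(x,y^*(v))dx+2\tau\Big).
$$
Any bag is allowed at the start. As $J$ depends only on the values on $E_h$,
\begin{equation}\label{4.3}
F(\emptyset,G)\leq J(y^*)+Ch^8\leq\inf(\mathcal{P})+Cr^\alpha.
\end{equation}

We now examine the output. Clearly $u\in V_h$ and $|J(u)-F(\emptyset,G)|\leq Ch^8$. Let $v,v'$ be adjacent, and suppose that $v$ receives its value in Step 3 no later than $v'$. Until $v'$ receives its value, $v$ lies on the boundary of the component containing $v'$. So $v$ stays in the successive patterns, and its label moves by at most $2\tau$ at each of at most $Ch^{-2}$ steps. The pattern that assigns $v'$ contains both nodes and is valid.

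It follows that, in the label with which any node is assigned, the entries for the neighbors are within $Ch^8$ of the values of $u$, unless this label is a hole. Therefore the reaction $\nu$ of $u$ satisfies
\begin{equation}\label{4.4}
|\nu|\leq Ch^6\hbox{ on }E_h,\qquad u\nu\geq-Ch^6\hbox{ elsewhere}.
\end{equation}
In Step 4 we apply Proposition \ref{p:pen} with $\nu$ replaced by $0$ on $E_h$, $g=f_h-\nu1_{E_h}$ and $s=h^8$. By solving a rational linear system, we get a grid state within $Ch^3$ of $u$ in $V_h$. Proposition \ref{p:equiv} (ii) then gives
$$
\inf(\mathcal{P})\leq J(y_\Omega)\leq F(\emptyset,G)+Cr^\alpha.
$$
Together with (\ref{4.3}) and the choice of $r$, this proves the theorem.
\end{proof}

The same method solves the usual $0$--$1$ discretization, which has $2^{\Theta(n^2)}$ designs. For $E_h\subset\omega\subset D_h$, let $y_\omega$ solve $-\Delta_hy_\omega=f_h$ in $\omega$ and vanish elsewhere.

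\begin{corollary}\label{c:binary}
For $d=2$, a set $\omega$ that minimizes $J(y_\omega)$ up to $Ch^6$ can be computed in time $\exp(O(\log^4n))$.
\end{corollary}

\begin{proof}
In the definition of validity, require $|\nu(\xi)|\leq h^6$ for all the vector labels, in place of the sign condition. Apply Proposition \ref{p:screen} directly to an optimal $y_\omega$, with $K_0$ the complement of $\omega$. The preceding proof gives $u$ with $J(u)\leq\min J(y_\omega)+Ch^8$, whose reaction is $O(h^6)$ on the set $\omega'$ of nodes not labeled as holes. By the maximum principle, $|u-y_{\omega'}|\leq Ch^6$.
\end{proof}

\section{Hard test problems}

We take
\begin{equation}\label{5.1}
D=(-2,2)^d,\qquad E=(-1,1)^{d-1}\times(0,1),\qquad f=1_{D\setminus E}.
\end{equation}
The integrands below are piecewise constant in $x$ and piecewise linear in $t$. They have explicit descriptions of size $\epsilon^{-O(1)}$, so the oracle can be implemented in polynomial time. The Exponential Time Hypothesis (ETH) implies that 3-SAT formulas with $M$ clauses cannot be decided in time $2^{o(M)}$, \cite{IPZ}.

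\begin{theorem}\label{th:hard}
Consider the task of computing $\inf(\mathcal{P})$ within $\epsilon$, for the data (\ref{5.1}) and all $j$ satisfying (\ref{1.3}).

(i) For $d=3$ it is NP-hard, even if $1/\epsilon$ is written in unary.

(ii) For $d=2$ there is $c>0$ such that, under ETH, it cannot be carried out in time $\exp(O(\log^{1+c}(1/\epsilon)))$.
\end{theorem}

Both parts use one auxiliary problem. Divide $[0,1]^{d-1}$ into cubic cells of side $1/N$. Each cell $q$ has a finite list $A_q\subset[-1,1]$. There are finitely many test points $z\in[0,1]^{d-1}\times(0,1]$, each with a set $B_z\subset[-1,1]$ which is a finite union of closed intervals or points. All these data are rational.

For a selection $a=(a_q)$, $a_q\in A_q$, let $w_a$ be the Poisson integral in the upper half-space of the function equal to $a_q$ on $q$ and to $0$ outside the cells. The selection has \emph{error} at most $\eta\leq1$ if $\dist(w_a(z),B_z)\leq\eta$ for all $z$. Let $H$ be a large integer that bounds $N$, $1/\eta$ and the length of the data. We also require that the heights of the test points, their mutual distances and the gaps within each list be at least $1/H$.

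\begin{proposition}\label{p:sim}
One can construct in time $H^{O(1)}$ an integrand $j\geq0$ satisfying (\ref{1.3}) such that:

(i) if some selection has error at most $\eta$, then $\inf(\mathcal{P})=0$;

(ii) if $\inf(\mathcal{P})<H^{-C}$, then some selection has error at most $2\eta$.
\end{proposition}

\begin{proof}
Shrink the cells and the test points by the factor $H^{-2}$, keeping the notations $q,z,w_a$. Regard the rest of $[-1/2,1/2]^{d-1}$ as one more cell, with the list $\{0\}$. The \emph{core} of a cell consists of its points at sup-distance at least $H^{-6}$ from the other cells. Put $\sigma=H^{-8}$ and $\kappa=c\sigma^2$. Define $A(x)\subset[-3,3]$ as:
\begin{itemize}
\item the closed $1/(10H)$-neighborhood of $A_q$, on the slab (core of $q$)$\,\times[\sigma,2\sigma]$;
\item the closed $(\eta+1/(10H))$-neighborhood of $B_z$, on the cube $|x-z|_\infty\leq\sigma$;
\item the interval $[-1,1]$ elsewhere.
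\end{itemize}
We set $j(x,t)=\dist\big(t,\kappa(1+A(x))\big)$.

(i) Let $w=w_a(\cdot+\sigma e_d)$. It differs by $O(H^{-2})$ from $a_q$ on the slab of $q$, and from $w_a(z)$ on the cube of $z$. So $w(x)\in A(x)$ in $E$. Let $\chi\geq0$ be a standard cut-off function, equal to $1$ on $E$ and supported within $\sigma/2$ of $E$. The function $u=\kappa\chi(1+w)$ is nonnegative and harmonic in $E$, and $|\Delta u|\leq1$ if $c$ is small. Hence $\nu=f+\Delta u$ is nonnegative and vanishes in $E$. By Propositions \ref{p:pen} and \ref{p:holes}, $u$ is a limit in $L^1$ of functions $y_\Omega$. Finally, $J(u)=0$.

(ii) Every $y_\Omega$ is harmonic in $E$ and bounded by $C$. Thus $|\nabla y_\Omega|\leq C/\sigma$ in $R=[-1/2,1/2]^{d-1}\times[\sigma,1/2]$. Put $w=y_\Omega/\kappa-1$. If $J(y_\Omega)<H^{-C}$ with $C$ large, the gradient bound implies that $|w|\leq4$ in $R$, and that $\dist(w(x),A(x))\leq1/(10H)$ at every point of the slabs and cubes.

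The cores of the original cells are connected, and the gaps in their lists are at least $1/H$. Therefore, on each slab, $w$ stays within $1/(5H)$ of a single $a_q\in A_q$. Compare $w$ with $w_a(\cdot-\sigma e_d)$ in $R$. The test points have heights between $H^{-3}$ and $H^{-2}$. Seen from them, the part of the bottom of $R$ outside the cores has harmonic measure at most $CNH^{-6}/H^{-3}\leq CH^{-2}$. The same bound $CH^{-2}$ holds for the other faces. Hence $|w(z)-w_a(z)|\leq1/(5H)+CH^{-2}$, and
$$
\dist(w_a(z),B_z)\leq\eta+\frac{2}{5H}+CH^{-2}\leq2\eta .
$$
\end{proof}

We apply this with $\epsilon=H^{-C}/3$. Consider the test point at height $c\eta/N$ above the center of the common face of two adjacent cells $q,q'$, with $c$ small. There $w_a$ is within $\eta$ of $(a_q+a_{q'})/2$. We call it the \emph{midpoint test} of $q,q'$.

\medskip
\textbf{Example 1. Proof of Theorem \ref{th:hard} (i).}

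It is NP-complete to decide whether a planar graph of maximum degree four is 3-colorable, \cite{GJS}. Such a graph can be drawn in polynomial time on a square grid, its edges being internally disjoint grid paths, \cite{TT}. On each of these paths, mark one grid edge as ``different'' and the others as ``equal''. Identify the grid nodes with the cells.

Give every cell the list $\{1/4,1/2,1\}$ and take $\eta=1/40$. Each marked pair receives its midpoint test, with $B_z=\{1/4,1/2,1\}$ for ``equal'' and $B_z=\{3/8,5/8,3/4\}$ for ``different''. These are the averages of equal and of different colors, respectively, and the distance between the two sets is $1/8>3\eta$. A proper coloring thus gives a selection with error at most $\eta$, and a selection with error at most $2\eta$ gives a proper coloring. The number $H$ is polynomial in the size of the graph.\quad$\Box$

\medskip
\textbf{Example 2. Proof of Theorem \ref{th:hard} (ii).}

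Split the $M$ clauses of a 3-SAT formula into $k$ groups of nearly equal size. We may assume that each group is satisfiable. Number the satisfying assignments of group $i$ by integers $0\leq s<P=8^{\lceil M/k\rceil}$. Associate with each of them a vector $V_{i,s}\in\mathbb{Z}^m$, whose $m=k(k-1)/2$ coordinates correspond to the pairs of groups. Its coordinate $\{i,i'\}$ is the binary code of the values of the variables shared by the two groups, with the sign of $i'-i$. The other coordinates are zero. Then $|V_{i,s}|_\infty<P$, and the formula is satisfiable if and only if $\sum_iV_{i,s_i}=0$ for some $s_1,\dots,s_k$.

Take the test points $z_e=(e/m,1)$, $1\leq e\leq m$. Their Poisson kernels are $R_e(t)/\pi$, where $R_e(t)=1/(1+(t-e/m)^2)$. Divide $[0,1]$ into $k$ equal blocks, and let $t_{i,1},\dots,t_{i,2m}$ divide block $i$ into $2m+1$ equal parts. The $R_e$ have distinct poles, so a nontrivial linear combination of them has at most $2m-2$ real zeros. Hence each matrix $(R_e(t_{i,l}))_{e,l}$ has rank $m$. Its entries are rationals with $O(\log k)$ bits. By Cramer's rule, it has a right inverse whose norm on $\ell^\infty$ is at most $T=2^{k^\beta}$, where $\beta$ is an absolute positive integer. We can therefore compute numbers $|p_{i,s,l}|\leq1/2$ with
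$$
\sum_lR_e(t_{i,l})\,p_{i,s,l}=\frac{(V_{i,s})_e}{2PT},\qquad1\leq e\leq m.
$$

Let $N=kPT^2$ and $\eta=1/(50N^2P^2)$. A cell $q$ of block $i$ receives one list element $a_{q,s}$ for each assignment $s$ of group $i$. We start from $p_{i,s,l}$ if the half-open cell contains $t_{i,l}$, and from $0$ if it contains none of these points. We round this number to a multiple of $N^{-2}$. We then add the tag $sP/(4N^2P^2)$ on the even cells and $s/(4N^2P^2)$ on the odd cells.

For adjacent cells $q,q'$ of one block, the tags ensure that the averages $(a_{q,s}+a_{q',s'})/2$ of distinct pairs $(s,s')$ differ by at least $1/(8N^2P^2)>3\eta$. We impose the midpoint test, with $B_z$ the set of averages having $s=s'$. A selection with error at most $2\eta$ must then use a single index $s_i$ in each block. Conversely, every selection of this kind passes the midpoint tests with error at most $\eta$. For such a selection,
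$$
w_a(z_e)=\frac{1}{2\pi NPT}\sum_i(V_{i,s_i})_e+O(k^3N^{-2}).
$$
For large $k$, the remainder and $\eta$ are negligible compared with $1/(NPT)$. Take $B_{z_e}=\{t;\ |t|\leq1/(14NPT)\}$. A satisfying assignment now gives a selection with error at most $\eta$. A selection with error at most $2\eta$ gives $\sum_iV_{i,s_i}=0$, since this vector has integer coordinates.

We may take $H=(PT)^{O(1)}$. With $c=1/(\beta+1)$ and $k=\lceil M^c\rceil$, we get
$$
\log(1/\epsilon)=O(M/k+k^\beta)=O(M^{1-c}).
$$
An algorithm with time $\exp(O(\log^{1+c}(1/\epsilon)))$ would decide the formula in time $\exp(O(M^{1-c^2}))$, contrary to ETH.\quad$\Box$

\begin{remark}
By Corollary \ref{c:convex}, the non convexity of $j$ is essential in these examples, where $f\geq0$. For the tracking cost and a load that changes sign, no lower bound is proved here. The best power of $\log(1/\epsilon)$ in Theorem \ref{th:main} is also left open. That theorem is a complexity result: its constants are large and the radii (\ref{2.2}) may be exponentially small.
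\end{remark}

\end{document}
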